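# LINEAR PROGRAMMING WITH $o(\sqrt n)$ PROJECTIONS PER DIGIT IN A RANDOMIZED ORACLE MODEL

Claude

*Autonomous unpublished manuscript*

Interior methods reduce the duality gap of a linear program with $n$ variables by a factor $\epsilon$ using $O(\sqrt n\ln(1/\epsilon))$ projections onto the null space of the constraint matrix. We show that a randomized algorithm needs only $O(n^{0.497}\ln(1/\epsilon))$ projections in expectation. The bound holds for all real data and any strictly feasible starting pair in a wide neighborhood of the central path. In our model the matrix is accessible only through exact projections, one vector at a time, in arbitrary positive definite metrics, and all other computation is free. The proof is nonconstructive and gives no bound on running time.

**1. Introduction.** We study the number of linear systems that must be solved in order to approximate an optimal solution of

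$$(P)\qquad \min c^{\mathrm T}x,\quad Ax=b,\quad x\ge0,$$

where $A$ is a real matrix with $n$ columns and full row rank. An iteration of an interior method solves a system with matrix $AHA^{\mathrm T}$, for some positive definite $H$. Equivalently, it projects a vector onto the null space of $A$ in the metric given by $H$.

Karmarkar's method [8] needs $O(n)$ projections for each digit of accuracy. Renegar [14] lowered this to $O(\sqrt n)$. Todd and Ye [16] obtained the same bound from a primal-dual potential function, and asked both what causes the square root and whether it can be improved. Later work on this question is mainly of two kinds:

(i) Lower bounds for particular families of methods, such as those of Todd and Ye [17], Deza, Nematollahi and Terlaky [4], and Mut and Terlaky [12]. The last two come close to $\sqrt n$.

(ii) Better upper bounds under additional assumptions. Lee and Sidford [9] replace $n$ by the rank of $A$, up to logarithmic factors, which does not change the exponent when the rank is $n/2$. Smaller exponents are known for unit-capacity flows [11] and for regression at low accuracy [5].

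Recently Jiang, Kyng and Zöcklein [6] gave a method with logarithmically many iterations. Each of its iterations forms an entire projection matrix, which amounts to $n$ projections. We know of no earlier bound below $\sqrt n$ on the number of projections for general linear programs.

We prove such a bound. Starting from a strictly feasible pair in a wide neighborhood of the central path, our randomized algorithm reduces the duality gap by a factor $\epsilon\le1/2$ with an expected $O(n^{0.497}\ln(1/\epsilon))$ projections (Theorem 1). It has no other access to $A$, and the expectation is only over its own random choices. Thus the square root is not forced by the amount of information that a projection supplies.

This is a statement about oracle complexity, like the bounds on matrix-vector products for games in [7]. The projections are exact, the matrices $H$ need not be diagonal, and the work between projections is unrestricted.

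Several ingredients are borrowed. Our long step is defined by a fixed-point equation of the form used in [6], with a different nonlinearity, and we share with that paper the use of an $\ell_1$ bound on the solution. We pass from random instances to worst-case instances by the minimax theorem, as in [19] and [2]. We reuse random vectors by perturbing and rounding intermediate results, following Saks and Zhou [15]; see also [10]. The main new steps are the choice of metric in §5 and its analysis in §7.

In §2 we define the model and outline the method. §3 reduces a long step to a nonlinear equation, and §4 gives a scaling for that equation. §5 constructs the metric. The algorithm and the theorem are in §6, the central lemma is proved in §7, and §8 discusses the restrictions that remain.

**2. The model and an outline of the method.** We use the symmetric formulation of [16]. Let $V$ be the null space of $A$. Given a strictly feasible primal-dual pair $(x^0,s^0)$, the problem is

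$$\min x^{\mathrm T}s,\qquad x\in x^0+V,\quad s\in s^0+V^\perp,\quad x,s\ge0.$$

The algorithm knows $x^0$ and $s^0$ but not $V$. In a *call* it submits a symmetric positive definite matrix $H$ and a vector $f$, and receives the unique $u,w$ with

$$u+Hw=f,\qquad u\in V,\quad w\in V^\perp. \tag{2.1}$$

Thus $w=A^{\mathrm T}(AHA^{\mathrm T})^{-1}Af$. Queries and outputs may be arbitrary Borel functions of the data, earlier answers and random numbers. If $T$ is known and nonsingular, a call for the subspace $TV$ is obtained from the call $(T^{-1}HT^{-\mathrm T},T^{-1}f)$ for $V$. We write $P$ and $Q=I-P$ for the orthogonal projections onto $V$ and $V^\perp$.

All our iterates, including the first, are strictly feasible and satisfy, for some $\mu>0$,

$$x_js_j\ge\mu\ \text{ for all }j,\qquad x^{\mathrm T}s\le4n\mu. \tag{2.2}$$

This includes the approximately centered pairs in Theorem 1 of [16]. Since $n$ calls determine $V$, we assume throughout that $n$ exceeds a sufficiently large absolute constant.

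Here is an informal outline. Each long step is computed by continuation, in about $\sqrt n/\ell$ stages, where $\ell$ is a parameter. Within a stage the unknown displacement is, after scaling, a nonnegative vector of $\ell_1$-norm at most $\ell$ plus a relatively short vector. Suppose $V$ is drawn from a known distribution, and we repeatedly project the conditional mean of the solution. Until the stage is finished, each projection forces that mean to move a unit distance in a new direction. The $\ell_1$ bound allows about $\ell$ such moves, which gives $\sqrt n$ in all.

To improve on this, we observe that many consecutive primal moves add up to a nearly sparse vector close to $V$, and likewise for the dual. From projections of random vectors we build a metric in which most such sums are short. Projecting in that metric forces them to be long, so the stage must end early. The random projections cost more than a whole stage, but all the stages can share them.

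We write $e$ for the vector of ones, $e_j$ for the coordinate vectors, and $C$ for absolute constants. The Euclidean or operator norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_*$ is the sum of the singular values. We use $\|XY\|_*\le\|X\|_F\|Y\|_F$. If $d_i$ is the distance from the $i$th column of $Y$ to the span of the earlier columns, pairing $Y$ with its Gram-Schmidt basis gives

$$\sum_i d_i\le\|Y\|_*. \tag{2.3}$$

We also need Burkholder's inequality [3]: a bounded martingale $\zeta_0,\dots,\zeta_r$ in a Euclidean space satisfies, for $t>0$,

$$\Pr\Big\{\sum_{k=1}^r\|\zeta_k-\zeta_{k-1}\|^2\ge t^2\Big\}\le\frac{3\,\mathrm E\|\zeta_r\|}{t}. \tag{2.4}$$

The scalar proof applies to vectors, as follows. Put $\zeta_{-1}=0$, $\zeta_{r+1}=\zeta_r$ and $\Delta_k=\zeta_k-\zeta_{k-1}$. Let $\nu$ be the first index with $\|\zeta_\nu\|>t$, or $r+1$ if there is none. Then

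$$\sum_{k<\nu}\|\Delta_k\|^2+\|\zeta_{\nu-1}\|^2=2\zeta_{\nu-1}^{\mathrm T}\zeta_\nu-2\sum_{k\le\nu}\zeta_{k-1}^{\mathrm T}\Delta_k .$$

The last sum has mean zero, so the first has mean at most $2t\,\mathrm E\|\zeta_r\|$. Also $\Pr\{\nu\le r\}\le\mathrm E\|\zeta_r\|/t$. Markov's inequality now gives (2.4).

**3. Long steps and a fixed-point equation.** Let $v\ge e$ with $\|v\|^2\le4n$. Define

$$\phi(t):=|t|-\ln(1+|t|),\qquad \Phi(z)_j:=v_j\phi(z_j/v_j),\qquad f_j:=(2/v_j-v_j)/8,$$

so that $|f_j|\le v_j/8$. For $0\le\theta\le1$ put

$$u(z):=\tfrac12(\theta f+\Phi(z)+z),\qquad w(z):=\tfrac12(\theta f+\Phi(z)-z).$$

The conditions $u(z)\in V$ and $w(z)\in V^\perp$ together are equivalent to

$$z=(P-Q)(\theta f+\Phi(z)). \tag{3.1}$$

We measure errors by

$$D(z,\hat z):=\|z-\hat z\|^2-\|\Phi(z)-\Phi(\hat z)\|^2=\sum_jD_j .$$

Let $\Delta$ denote the difference between values at $z$ and at $\hat z$. Since $\phi'(t)=t/(1+|t|)$,

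$$D_j=-4\,\Delta u_j\Delta w_j\ge\frac{(\Delta z_j)^2}{1+\max(|z_j|,|\hat z_j|)/v_j}. \tag{3.2}$$

LEMMA 1. *Equation (3.1) has a unique solution $z(\theta)$, which depends continuously on $P$. With $t_j=z_j(\theta)/v_j$,*

$$\sum_jv_j^2\phi(t_j)\le\|v\|^2/48,\qquad \sum_jv_j^2(1+|t_j|)\le8n. \tag{3.3}$$

*In particular $\|z(\theta)\|_1\le8n$. Moreover, $D(z(\theta),z(\theta'))\le2n(\theta-\theta')^2$.*

PROOF. We have $t^2-\phi(t)^2\ge|t|\ln(1+|t|)\ge\phi(t)$. Hence for any $z$, with $t_j=z_j/v_j$,

$$\|z\|^2-\|\theta f+\Phi(z)\|^2\ge\sum_jv_j^2\big(\tfrac34\phi(t_j)-\tfrac1{64}\big).$$

Since $P-Q$ is orthogonal, the right side of (3.1) maps the boundary of a large ball into its interior. Brouwer's theorem, applied after radial retraction onto the ball, gives a solution. At a solution the left side above vanishes, which proves the first bound in (3.3). The second follows from $1+|t|\le2\phi(t)+3/2$.

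For solutions at $\theta$ and $\theta'$, put $h=\theta-\theta'$. Then $\|\Delta z\|=\|hf+\Delta\Phi\|$. By (3.2), (3.3) and the Cauchy-Schwarz inequality,

$$D=h^2\|f\|^2+2hf^{\mathrm T}\Delta\Phi\le\frac{h^2n}{16}+\frac{|h|}4\sum_jv_j|\Delta z_j|\le\frac{h^2n}{16}+|h|\sqrt{nD}.$$

Thus $D\le2nh^2$. Taking $h=0$ gives uniqueness, and uniqueness and boundedness give continuity. ∎

Suppose $(x,s)$ satisfies (2.2). The symmetric diagonal scaling of [16, §4] lets us assume that $\mu=1$ and $x=s=\hat v$. We write $V$ again for the scaled subspace. Choose a rational $v$ with $e\le v\le\hat v$ and $\|v-\hat v\|\le n^{-3}$.

LEMMA 2. *Let $\alpha=1/(16\ln^2(8n))$ and $\|z-z(1)\|\le n^{-3}$. Then*

$$x^+:=\hat v+\alpha P(f+\Phi(z)),\qquad s^+:=\hat v+\alpha Q(f+\Phi(z))$$

*are strictly feasible and satisfy (2.2) with $\mu=1-\alpha/48$.*

PROOF. First suppose $\hat v=v$ and $z=z(1)$. Let $\rho=\ln(8n)$, $a=u_j(z)/v_j$ and $a'=w_j(z)/v_j$. By (3.3),

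$$\min(a,a')=\tfrac12\big(f_j/v_j-\ln(1+|t_j|)\big)\ge-\rho .$$

Hence $x^+,s^+\ge v/2$ and $aa'\ge-\rho(a+a')-\rho^2$. Also $a+a'\ge f_j/v_j$. Therefore

$$x_j^+s_j^+\ge v_j^2+\alpha(1-\alpha\rho)(2-v_j^2)/8-\alpha^2\rho^2v_j^2 .$$

The right side increases with $v_j^2$ and is at least 1 at $v_j=1$. By orthogonality and (3.3),

$$(x^+)^{\mathrm T}s^+\le\|v\|^2+\alpha(2n-\|v\|^2)/8+\alpha\|v\|^2/48\le4n(1-\alpha/24).$$

In the general case $x^+$ and $s^+$, whose norms are $O(n)$, change by $O(n^{-3})$. The products and the gap change by $O(n^{-2})$, which the stated value of $\mu$ absorbs. ∎

**4. Scaling.** We chose $\phi$ so that the following lemma would hold. It splits a displacement into a nonnegative part bounded in $\ell_1$ and a part bounded in $\ell_2$, while rescaling only a few coordinates. From now on primes mark dual quantities.

LEMMA 3. *Given $\hat z$ and $\tau\ge1$, there is a positive diagonal matrix $T$, with at most $(n+2\|\hat z\|_1)/\tau$ diagonal entries different from 1, such that for every $z$*

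$$T^{-1}(u(z)-u(\hat z))=y+h,\qquad T(w(z)-w(\hat z))=y'+h',$$

*where $y,y',h,h'$ are Borel functions of $z$ satisfying*

$$y,y'\ge0,\qquad \|y\|_1,\|y'\|_1\le2D(z,\hat z),\qquad \|h\|^2,\|h'\|^2\le\tau D(z,\hat z).$$

*Further, $y(z)^{\mathrm T}y'(\tilde z)\le D(z,\tilde z)/4$ for all $z$ and $\tilde z$.*

PROOF. Fix $j$ and let $t=z_j/v_j$. As $t$ increases, $u_j$ increases and $w_j$ decreases. The slope $\sigma=|du_j/dw_j|$ also increases: it equals $1+2t$ for $t\ge0$ and $1/(1+2|t|)$ for $t\le0$. Differentiating in these two ranges shows that

$$|dw_j/d\ln\sigma|\ge\tfrac14\max(1,1/\sigma). \tag{4.1}$$

Let $\sigma_0$ be the slope at $\hat z_j$. Set $T_{jj}=d$, where $d^2$ is the point of $[\sigma_0/\tau,\tau\sigma_0]$ nearest to 1. Then $d\ne1$ only if $1+2|\hat z_j|>\tau$, which gives the count.

If the slope at $z_j$ is at most $3\tau d^2$, then so is the slope everywhere between $\hat z_j$ and $z_j$. By (3.2), $(\Delta u_j/d)^2\le3\tau D_j/4$. We put $h_j=\Delta u_j/d$ and $y_j=0$.

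Otherwise $z_j>\hat z_j$, and the slope passes through all of $[\sigma_0,3\sigma_0]$. By (4.1), $|\Delta w_j|\ge\max(1,1/\sigma_0)/6$. If $d<1$, then $\sigma_0=d^2/\tau\le d$. Hence $d|\Delta w_j|\ge1/6$ for every value of $d$, and

$$0<\Delta u_j/d=D_j/(4d|\Delta w_j|)\le2D_j .$$

We put $y_j=\Delta u_j/d$ and $h_j=0$.

Changing the signs of $z$ and $\hat z$ exchanges $u$ with $w$ and $d$ with $1/d$, and this gives $y'$ and $h'$. Finally, if $y_j(z)y'_j(\tilde z)>0$, then $\tilde z_j<\hat z_j<z_j$. By monotonicity this product is at most $|u_j(z)-u_j(\tilde z)|\,|w_j(z)-w_j(\tilde z)|$, and (3.2) completes the proof. ∎

**5. Random projections and the choice of metric.** We fix the parameters

$$\lambda=\lceil n^{1/300}\rceil,\quad \ell=\lambda^{118},\quad M=\lambda^4,\quad \Lambda=\lambda^6,\quad \beta=\lambda/\ln^3n,\quad \kappa=\beta/M^2 . \tag{5.1}$$

In this section $V$ is random, with an arbitrary known distribution. Let $T$ be a fixed positive diagonal matrix with $T_{jj}=1$ outside a set $J$ of at most $\lambda^{190}$ indices. Put $\bar V:=T^{-1}V$, so that $\bar V^\perp=TV^\perp$.

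A *sample* is a pair $(\gamma,P\gamma)$, where $\gamma$ is a standard Gaussian vector independent of $V$ and of all earlier choices. A *batch* consists of $\lambda^{49}$ rounds of $\lceil\lambda^{100}\ln^5n\rceil$ samples each. Samples refer to $V$ and do not depend on $T$. We count them separately from calls because they will be shared.

LEMMA 4. *From one batch and $O(\lambda^{49})$ calls we can construct matrices $K,K'$ of norm at most 1, with*

$$\|I-K^{\mathrm T}-K'\|_*\le4\lambda^{214}, \tag{5.2}$$

*such that the following holds with probability at least $1-n^{-4}$. Whenever $X=X_1+X_2$ has its columns in $\bar V$, $X_1$ has at most $\ell/\kappa$ nonzero rows, and $X_1X_1^{\mathrm T}\preceq\operatorname{diag}(\omega)$, we have*

$$\|KX_1\|_F^2\le C\big(\|X_2\|_F^2+\Lambda^{-2}e^{\mathrm T}\omega\big). \tag{5.3}$$

*On the same event, the corresponding statement holds for $K'$ and $\bar V^\perp$.*

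PROOF. We first isolate the effect of $T$. Let $\Pi$ be the projection onto the coordinates outside $J$, and put

$$Z:=T(I-\Pi)Q,\qquad N:=I-(I+Z^{\mathrm T}Z)^{-1}=Z^{\mathrm T}(I+ZZ^{\mathrm T})^{-1}Z .$$

Then $0\preceq N\preceq I$ and $\operatorname{tr}N\le|J|$. The call $(I+T^2(I-\Pi),\gamma)$ returns $w=(I+Z^{\mathrm T}Z)^{-1}Q\gamma$, so $N\gamma=Q\gamma-w$ costs two calls.

For $x\in\bar V$ we have $Q\Pi x=-Z^{\mathrm T}x$, and in particular $\|Z^{\mathrm T}x\|\le\|x\|$. Now use $Z^{\mathrm T}=NZ^{\mathrm T}+Z^{\mathrm T}(I+ZZ^{\mathrm T})^{-1}$. Both $\|Na\|^2$ and $\|(I+ZZ^{\mathrm T})^{-1}Za\|^2$ are at most $a^{\mathrm T}Na$, so

$$|a^{\mathrm T}Q\Pi x|\le2(a^{\mathrm T}Na)^{1/2}\|x\|\qquad(x\in\bar V,\ a\in R^n). \tag{5.4}$$

Define $N'$ in the same way, with $P$ and $T^{-1}$ in place of $Q$ and $T$.

We read the samples one at a time. At the end of each round we draw a fresh Gaussian vector $\gamma$ and compute $N\gamma$ and $N'\gamma$. Let $Q_i$ and $N_i$ be the conditional expectations of $Q$ and $N$, given everything observed before the $i$th sample. Let $\Gamma_i$ project onto the span of the eigenvectors of $N_i$ with eigenvalues at most $\Lambda^{-4}$. Put

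$$K_i:=\Gamma_iQ_i\Pi,\qquad K_i':=\Gamma_i'(I-Q_i)\Pi,$$

where $\Gamma_i'$ is obtained similarly from $N'$. Let $K$ and $K'$ be the averages of these matrices over the batch.

The rank of $I-\Gamma_i$ is at most $\Lambda^4|J|\le\lambda^{214}$. Hence $Q_i-K_i=(I-\Gamma_i)Q_i+\Gamma_iQ_i(I-\Pi)$ has $\|Q_i-K_i\|_*\le2\lambda^{214}$. The same bound holds for $I-Q_i-K_i'$, and (5.2) follows.

For (5.3) we use Bernstein's inequality for martingales [18, Theorem 2.19] in the following form. Let $\xi_1,\dots,\xi_k$ be adapted to a filtration, and suppose that $\exp(|\xi_i|/4)$ has conditional expectation at most 2 given the preceding $\sigma$-field. For $0<\delta\le1$, the average of the $\xi_i$ is then within $\delta$ of the average of their conditional means, except with probability $2\exp(-k\delta^2/C)$. A product of two centered Gaussian variables of variance at most 1 satisfies the hypothesis. We apply the inequality twice to each observed sequence, once with $V$ included in the conditioning and once without. This shows that the two averages of conditional means are close to each other.

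First fix a unit vector $a$ and take $\xi_i=(a^{\mathrm T}K_i^{\mathrm T}Q\gamma_i)(\gamma_i^{\mathrm T}\Pi a)$. Given $V$ and the past, its mean is $a^{\mathrm T}K_i^{\mathrm T}Q\Pi a$. Given only the past, its mean is $a^{\mathrm T}K_i^{\mathrm T}Q_i\Pi a=\|K_ia\|^2$.

As in [1], let $a$ range over $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $\lfloor\ell/\kappa\rfloor$. These contain at most $(9n)^{\ell/\kappa}=\exp(O(\lambda^{125}\ln^4n))$ points, while the batch size $k$ satisfies $k\Lambda^{-4}\ge\lambda^{125}\ln^5n$. The largest absolute value of a quadratic form on a sphere is at most twice that on such a net. So, except with probability $n^{-5}$, every $a$ with at most $\ell/\kappa$ nonzero entries satisfies

$$\|Ka\|^2\le\frac1k\sum_i\|K_ia\|^2\le a^{\mathrm T}K^{\mathrm T}Q\Pi a+\Lambda^{-2}\|a\|^2 . \tag{5.5}$$

Next fix $j$. Let $a_r$ be the average of $K_ie_j$ over round $r$, and take $\xi_r=(a_r^{\mathrm T}N\gamma)(\gamma^{\mathrm T}a_r)$, with the $\gamma$ drawn at the end of that round. Given $V$ and all that precedes $\gamma$, its mean is $a_r^{\mathrm T}Na_r$. Given only the observations before the round, its mean is at most $\Lambda^{-4}$, by convexity and because $(K_ie_j)^{\mathrm T}N_i(K_ie_j)\le\Lambda^{-4}$. There are $\lambda^{49}=\lambda\Lambda^8$ rounds. Using convexity again, except with probability $n^{-5}$,

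$$(Ke_j)^{\mathrm T}N(Ke_j)\le2\Lambda^{-4}\quad\text{for all }j. \tag{5.6}$$

Now let $X$ be as in the statement. By (5.6), $\operatorname{tr}(X_1^{\mathrm T}K^{\mathrm T}NKX_1)\le2\Lambda^{-4}e^{\mathrm T}\omega$. Sum (5.5) over the columns of $X_1$, substitute $Q\Pi X_1=Q\Pi X-Q\Pi X_2$, and use (5.4):

$$\|KX_1\|_F^2\le2\Lambda^{-2}(2e^{\mathrm T}\omega)^{1/2}\|X\|_F+\|KX_1\|_F\|X_2\|_F+\Lambda^{-2}e^{\mathrm T}\omega .$$

Since $\|X\|_F\le(e^{\mathrm T}\omega)^{1/2}+\|X_2\|_F$, this gives (5.3). The argument for $K'$ is identical. ∎

The next lemma turns $K$ and $K'$ into a metric. Its proof starts from the matrix geometric mean, familiar as the Nesterov-Todd scaling [13].

LEMMA 5. *Let $K,K'$ satisfy (5.2), and let $\pi,\pi'\ge0$ be vectors. There is a symmetric $H$ with $\Lambda^{-1}I\preceq H\preceq\Lambda I$ such that, whenever $0\preceq\Sigma\preceq\operatorname{diag}(\pi)$ and $0\preceq\Sigma'\preceq\operatorname{diag}(\pi')$,*

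$$\operatorname{tr}(H^{-1}\Sigma+H\Sigma')\le\Lambda\operatorname{tr}(K\Sigma K^{\mathrm T}+K'\Sigma'K'^{\mathrm T})+\frac{3e^{\mathrm T}(\pi+\pi')}{\Lambda}+4\lambda^{110}(\pi^{\mathrm T}\pi')^{1/2}. \tag{5.7}$$

PROOF. The left side minus the right is continuous, convex in $H$ and affine in $(\Sigma,\Sigma')$, and both domains are compact and convex. By the minimax theorem it suffices to find an $H$ for each pair $(\Sigma,\Sigma')$.

Let $F=\Sigma^{1/2}\Sigma'^{1/2}$. If $\Sigma$ and $\Sigma'$ are positive definite, take the positive definite $H_0$ with $H_0\Sigma'H_0=\Sigma$. It satisfies $\operatorname{tr}H_0^{-1}\Sigma=\operatorname{tr}H_0\Sigma'=\|F\|_*$. Obtain $H$ by truncating the eigenvalues of $H_0$ to $[\Lambda^{-1},\Lambda]$. Then $H\preceq H_0+\Lambda^{-1}I$ and $H^{-1}\preceq H_0^{-1}+\Lambda^{-1}I$, so

$$\operatorname{tr}(H^{-1}\Sigma+H\Sigma')\le2\|F\|_*+\Lambda^{-1}\operatorname{tr}(\Sigma+\Sigma'). \tag{5.8}$$

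By compactness such an $H$ also exists for singular pairs.

By (5.2), $I=K^{\mathrm T}+K'+L_1+L_2$, where $\|L_2\|\le\Lambda^{-1}$ and $L_1$ has rank at most $r:=4\lambda^{220}$. The $r$ largest singular values of $F$ sum to at most $\sqrt r\|F\|_F$, and $\|F\|_F^2=\operatorname{tr}\Sigma\Sigma'\le\pi^{\mathrm T}\pi'$. The remaining singular values sum to at most $\|F-\Sigma^{1/2}L_1\Sigma'^{1/2}\|_*$, which equals

$$\|\Sigma^{1/2}(K^{\mathrm T}+K'+L_2)\Sigma'^{1/2}\|_*\le\frac\Lambda2\operatorname{tr}(K\Sigma K^{\mathrm T}+K'\Sigma'K'^{\mathrm T})+\frac1\Lambda\operatorname{tr}(\Sigma+\Sigma').$$

Substituting these bounds in (5.8) gives (5.7). ∎

The admissible matrices $H$ form a compact convex set. We take the one of least Frobenius norm, which is a Borel function of the data.

**6. The algorithm.** The algorithm is built from a procedure that halves the error in (3.1). Put $G_0:=\lfloor\ell^2/(16\ln^2n)\rfloor$.

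LEMMA 6. *Let $v$ and $\theta$ be as in §3, let $\|\hat z\|_1\le9n$ and $0<G\le G_0$, and suppose these data are rational. There is a randomized procedure that uses one batch and $O(\lambda^{117}\ln^6n)$ calls and returns a rational $z$ with $\|z\|_1\le9n$. For every fixed $V$ with $D(z(\theta),\hat z)\le G$, its output satisfies $D(z(\theta),z)\le G/2$ with probability $1-O(\ln^{-2}n)$, taken over the batch and its own random choices.*

We require rational data only so that countably many procedures are involved and no question of measurability arises.

An iteration starts from a pair satisfying (2.2). We scale it and choose $v$ as in §3, and then proceed as follows.

*Step 1.* Using one call per sample, obtain an array of independent batches with $\lceil2\log_2n\rceil$ rows and $\lceil31\log_2n\rceil$ columns. Put $R=\lceil2\sqrt{n/G_0}\rceil$ and $z^0=0=z(0)$.

*Step 2.* For $i=1,\dots,R$, carry out the following *stage* with $\theta=i/R$.

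- Add to $z^{i-1}$ a fresh random vector uniform on $[0,n^{-3}]^n$. Round each coordinate down to a multiple of $n^{-3}$ to obtain $\hat z$.
- For each row of the array, start from $\hat z$ and apply Lemma 6 repeatedly, with $G=G_0,G_0/2,\dots$ and the successive batches of that row. Each output is the next input.
- Accept the last output $z$ of a row if its residual $\rho:=z-(P-Q)(\theta f+\Phi(z))$, which costs one call, has norm at most $n^{-12}$. Let $z^i$ be the first accepted vector. If there is none, return to Step 1.

*Step 3.* Take the step of Lemma 2 with $z=z^R$, and undo the scaling.

Our main result is

THEOREM 1. *In the model of §2, let $n\ge2$, let $V$ be any subspace of $R^n$, let $(x^0,s^0)$ be strictly feasible and satisfy (2.2), and let $0<\epsilon\le1/2$. With probability one the algorithm reaches a strictly feasible pair with $x^{\mathrm T}s\le\epsilon\,(x^0)^{\mathrm T}s^0$. The expected number of calls, including those used for samples, is*

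$$O\big(n^{149/300}\ln^{11}n\,\ln(1/\epsilon)\big)=O\big(n^{0.497}\ln(1/\epsilon)\big).$$

PROOF. We first check the acceptance test. Let $\|z\|_1\le9n$ and $\Delta=z-z(\theta)$. Then $\|\Delta-\rho\|=\|\Phi(z)-\Phi(z(\theta))\|$. With (3.2) this gives

$$\|\Delta\|^2/(10n)\le D(z,z(\theta))\le2\|\rho\|\,\|\Delta\|,\qquad \|\rho\|\le2\|\Delta\|.$$

So an accepted vector is within $20n^{-11}$ of $z(\theta)$, and any vector with $D\le n^{-30}$ is accepted. In particular Lemma 2 applies whenever Step 3 is reached. Since the gap lies between $n\mu$ and $4n\mu$, $O(\ln^2n\ln(1/\epsilon))$ iterations suffice.

Next we bound the probability of a restart. Consider an ideal version of stage $i$ in which $z^{i-1}$ is replaced by the exact solution $z((i-1)/R)$. Its starting vector $\hat z$ is independent of the whole array, and $\|\hat z\|_1\le9n$. By Lemma 1,

$$D(z(i/R),\hat z)\le2n/R^2+O(1)\le G_0 .$$

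Within a row, each batch is independent of the input for which it is used. By Lemma 6, all halvings in the row succeed with probability $1-O(1/\ln n)\ge1/2$. In that case its last output is accepted, because $G_0\le n$. The rows are independent given $\hat z$, so the ideal stage fails with probability at most $n^{-2}$.

Now condition on the array and on any history that reaches stage $i$. The vector $z^{i-1}$ is within $20n^{-11}$ of the exact solution. After the uniform vector is added, the actual and ideal distributions differ by at most $20n^{-7.5}$ in total variation. Hence the probability that stage $i$ is reached and fails is at most $2n^{-2}$. All $R$ stages therefore succeed with probability at least $1/2$, and an iteration takes at most two attempts on average.

In one attempt Step 1 makes $O(\lambda^{149}\ln^7n)$ calls. Since $R=O(\lambda^{32}\ln n)$, Step 2 makes $O(R\ln^2n\cdot\lambda^{117}\ln^6n)=O(\lambda^{149}\ln^9n)$ calls. Multiplying by the number of iterations gives the result. ∎

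It remains to prove Lemma 6. We reduce it to the following statement about random subspaces.

LEMMA 7. *Let $V$ and $T$ be as in §5. Let*

$$u=\hat u+y+h\in\bar V,\qquad w=\hat w+y'+h'\in\bar V^\perp,$$

*where $\hat u,\hat w$ are fixed and $y,y',h,h'$ are known Borel functions of $V$ with*

$$y,y'\ge0,\qquad\|y\|_1,\|y'\|_1\le\ell,\qquad\|h\|^2,\|h'\|^2\le\kappa\ell .$$

*Suppose that any two realizations, the second marked with tildes, satisfy*

$$y^{\mathrm T}\tilde y'\le-(u-\tilde u)^{\mathrm T}(w-\tilde w). \tag{6.1}$$

*Then there is a procedure using one batch and $O(\lambda^{117}\ln^6n)$ calls such that, with probability $1-O(\ln^{-2}n)$, the conditional means $p$ and $q$ of $u$ and $w$ at termination satisfy $p^{\mathrm T}q\le1$.*

Since $u^{\mathrm T}w=0$, two independent draws from any distribution of $V$ with means $p,q$ satisfy

$$-\mathrm E\,(u-\tilde u)^{\mathrm T}(w-\tilde w)=2p^{\mathrm T}q. \tag{6.2}$$

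PROOF OF LEMMA 6. Write $z_V$ for the solution $z(\theta)$ belonging to $V$. First suppose that $V$ has a known distribution under which $D(z_V,\hat z)\le2G$. Apply Lemma 3 with $\tau=\kappa\ell/(2\ln^2n)$. At most $19n/\tau\le\lambda^{190}$ coordinates are rescaled. Since $G\le G_0$, the vectors

$$u=\frac{\ln n}{\sqrt G}\,T^{-1}u(z_V),\qquad w=\frac{\ln n}{\sqrt G}\,Tw(z_V)$$

satisfy the hypotheses of Lemma 7. Run its procedure, and then draw $\tilde z$ from the conditional distribution of $z_V$. By (3.2) and (6.2), the conditional expectation of $D(z_V,\tilde z)$ is $8Gp^{\mathrm T}q/\ln^2n$. Hence

$$\Pr\{D(z_V,\tilde z)>G/4\}=O(\ln^{-2}n), \tag{6.3}$$

with a constant that does not depend on the distribution.

To apply the minimax theorem we need a finite family of distributions, which we obtain by smoothing. The subspaces with $D(z_V,\hat z)\le G$ form a compact set $\mathcal V$. By Lemma 1 there is an open neighborhood $\mathcal U$ of $I$ in the orthogonal group such that

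$$|D(z_{UV},z)-D(z_V,z)|\le G/8\qquad(U\in\mathcal U,\ V\in\mathcal V,\ \|z\|_1\le9n). \tag{6.4}$$

Let $\nu_V$ be the distribution of $UV$, where $U$ has Haar measure conditioned on $\mathcal U$. Small right translations change this conditioned measure little in total variation. So $\nu_V$ is continuous in $V$ in total variation, and there are finitely many $V_i\in\mathcal V$ such that each $\nu_V$ with $V\in\mathcal V$ is within $\ln^{-2}n$ of some $\nu_{V_i}$.

Every mixture of the $\nu_{V_i}$ admits a procedure satisfying (6.3). The vectors of failure probabilities under the $\nu_{V_i}$, attained by randomized procedures with the given budget, form a convex set in a finite-dimensional space. By the separation theorem, one randomized procedure satisfies (6.3) under all the $\nu_{V_i}$, and hence under all the $\nu_V$.

Given the actual subspace $V$, draw $U$ and run this procedure on $UV$, without showing it $U$. Calls for $UV$ are simulated as in §2. A sample $(\gamma,P\gamma)$ is replaced by $(U\gamma,UP\gamma)$. This is a sample for $UV$, since the vectors $U\gamma$ are independent standard Gaussians and are independent of $U$. By (6.3) and (6.4), $D(z_V,\tilde z)\le3G/8$ with the required probability. As $\|\tilde z\|_1\le8n$, a sufficiently close rational approximation of $\tilde z$ has the stated properties. ∎

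**7. Analysis.** We now prove Lemma 7. After constructing $K$ and $K'$ by Lemma 4, we make all calls for $\bar V$. Let $\bar P$ and $\bar Q$ be the orthogonal projections onto $\bar V$ and $\bar V^\perp$.

Let $\mathcal F_0$ be the information gathered in constructing $K$ and $K'$, and let $\mathcal F_k$ be the information after $k$ further steps. Write $\mathrm E_k$ for expectation given $\mathcal F_k$, and put

$$p_k=\mathrm E_ku,\qquad q_k=\mathrm E_kw,\qquad g_k=p_k^{\mathrm T}q_k .$$

For $k\ge1$, let $\delta_k$ be the distance from $p_k-p_{k-1}$ to the span of the earlier differences $p_i-p_{i-1}$. Define $\delta_k'$ similarly from the $q_k$. Call $k$ *good* if $\delta_k,\delta_k'\le\beta$. Whether $k$ is good is known at time $k$.

At the first good index $k_0$, we choose $H$ by Lemma 5 with

$$\pi=6\ln n\;\mathrm E_{k_0}y+e/n,\qquad \pi'=6\ln n\;\mathrm E_{k_0}y'+e/n. \tag{7.1}$$

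The step from $k$ to $k+1$ computes $\bar Pp_k$ and $\bar Pq_k$. If $k\ge k_0$, it also makes the call $(H,p_k+Hq_k)$. The procedure stops when $g_k\le1$ or its budget is exhausted. For the analysis we let it continue for $3n$ steps. At most $2n$ indices fail to be good, since each positive $\delta_k$ or $\delta_k'$ increases a dimension.

LEMMA 8. (a) *The vectors $\bar Qp_k$ are mutually orthogonal, and so are the vectors $\bar Pq_k$. For $k\ge1$,*

$$\|\bar Qp_k\|\le\delta_k,\qquad\|\bar Pq_k\|\le\delta_k',\qquad g_k\le\delta_k\delta_k' .$$

(b) *If $k>k_0$, and $a\in\bar V$ and $a'\in\bar V^\perp$ are $\mathcal F_k$-measurable, then*

$$2g_k\le\|H^{-1/2}(p_k-p_{k-1}-a)\|^2+\|H^{1/2}(q_k-q_{k-1}-a')\|^2 .$$

PROOF. For any $\mathcal F_k$-measurable $a\in\bar V$ and $a'\in\bar V^\perp$ we have $a'^{\mathrm T}p_k=\mathrm E_k(a'^{\mathrm T}u)=0$, and likewise $a^{\mathrm T}q_k=0$. Hence

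$$g_k=(p_k-a)^{\mathrm T}(q_k-a'). \tag{7.2}$$

In particular $p_k$ is orthogonal to $\bar Qp_i$ for $i<k$, which gives the orthogonality in (a). The vectors $\bar Pp_i$ and $\bar Qp_i$ with $i<k$ together span a space containing $p_0,\dots,p_{k-1}$. So $p_k$ is within $\delta_k$ of that space, and by orthogonality it is within $\delta_k$ of the span of the $\bar Pp_i$ alone. The corresponding statement holds for $q_k$. Taking the nearest points in (7.2) completes (a).

For (b), let $(u_0,w_0)$ be the answer to the call $(H,p_{k-1}+Hq_{k-1})$. Then

$$\rho:=H^{-1/2}(p_{k-1}-u_0)=-H^{1/2}(q_{k-1}-w_0).$$

Let $\xi$ and $\xi'$ be the two vectors whose norms appear in (b). Applying (7.2) with $u_0+a$ and $w_0+a'$ gives

$$g_k=(\xi+\rho)^{\mathrm T}(\xi'-\rho)\le\tfrac14\|\xi+\xi'\|^2\le\tfrac12(\|\xi\|^2+\|\xi'\|^2).\qquad∎$$

We next bound the movement of the means. Observe the martingale $\mathrm E_ky$ at increasing stopping times, none earlier than a stopping time $k_*$. Let $\omega_j$ be the norm of row $j$ of the matrix of successive differences. Then $\omega_j\le\ell\sqrt{3n}\le n$. Since $y\ge0$, (2.4) bounds the conditional probability of $\omega_j\ge t$ by $3\,\mathrm E_{k_*}y_j/t$. Integrating over $1/n\le t\le n$ gives

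$$\mathrm E_{k_*}\omega_j\le6\ln n\;\mathrm E_{k_*}y_j+1/n. \tag{7.3}$$

The corresponding matrix for $\mathrm E_kh$ has expected squared Frobenius norm at most $\kappa\ell$, because martingale differences are orthogonal.

LEMMA 9. *The expected number of indices that are not good is $O(\ell\ln n/\beta)$.*

PROOF. Suppose $\delta_k>\beta$ for exactly $r$ indices. Apply (2.3) to the $r$ corresponding differences $p_k-p_{k-1}$, and split them into their $y$ and $h$ parts. The norm $\|\cdot\|_*$ of a matrix is at most the sum of its row norms, so

$$r\beta\le e^{\mathrm T}\omega+\sqrt r\,\eta .$$

Here $\omega$ is as above, with all times observed, and $\eta$ is the Frobenius norm of the matrix of differences of $\mathrm E_kh$. It follows that $r\le2e^{\mathrm T}\omega/\beta+\eta^2/\beta^2$. Now take expectations, and argue in the same way for $\delta'_k$. ∎

Let $m=\lceil\ell/(\beta M)\rceil$. Divide the first $(2m+1)M$ good indices after $k_0$ into consecutive blocks $I_0,\dots,I_{2m}$ of $M$ indices each. The member in a given position of a given block is a stopping time less than $3n$. Let $\bar p_i$ and $\bar q_i$ be the averages of $p_k$ and $q_k$ over $I_{2i}$. By Lemma 8(a),

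$$\|\bar Q\bar p_i\|\le\beta/\sqrt M,\qquad\|\bar P\bar q_i\|\le\beta/\sqrt M. \tag{7.4}$$

Let $Y$ have columns $\bar P(\bar p_i-\bar p_{i-1})$ and let $Y'$ have columns $\bar Q(\bar q_i-\bar q_{i-1})$, for $i=1,\dots,m$. These matrices are small in the metric $H$.

LEMMA 10. $\ \mathrm E\|H^{-1/2}Y\|_*+\mathrm E\|H^{1/2}Y'\|_*=O(\ell\ln n/\sqrt\Lambda)$.

PROOF. Write $Y=Y_1+Y_2$, where the columns of $Y_1$ are the differences of the averages of $\mathrm E_ky$ over the even blocks. Thus $Y_1$ is an average of $M$ matrices of the kind considered in (7.3), one for each position in a block. By convexity its vector $\omega$ of row norms satisfies $\omega\le ne$ and $\mathrm E_{k_0}\omega\le\pi$.

The matrix $Y_2$ consists of the corresponding differences for $h$ and the columns $-\bar Q(\bar p_i-\bar p_{i-1})$. By (7.4) the latter have total squared norm at most $4m\beta^2/M\le8\kappa\ell$. Therefore

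$$W:=\ell+e^{\mathrm T}\omega+\|Y_2\|_F^2/\kappa\quad\text{satisfies}\quad\mathrm EW=O(\ell\ln n).$$

Let $\Omega$ be diagonal with entries $\max(\omega_j,\kappa W/\ell)$. Then

$$\|\Omega^{-1/2}Y\|_F^2\le2e^{\mathrm T}\omega+2\|Y_2\|_F^2/\kappa\le2W .$$

Let the columns of $B$ be an orthonormal basis for the column space of $\Omega^{-1/2}Y$, and put $X=\Omega^{1/2}B$. Then $X$ has at most $m$ columns, all in $\bar V$, and $Y=XB^{\mathrm T}\Omega^{-1/2}Y$. So

$$\|H^{-1/2}Y\|_*\le\|H^{-1/2}X\|_F\sqrt{2W}. \tag{7.5}$$

Write $X=X_1+X_2$, where $X_1$ retains the rows with $\omega_j>\kappa W/\ell$. There are at most $\ell/\kappa$ such rows. Since $BB^{\mathrm T}\preceq I$ and $\kappa m\le2\ell/\Lambda^2$,

$$X_1X_1^{\mathrm T}\preceq\operatorname{diag}(\omega),\qquad\|X_2\|_F^2\le m\kappa W/\ell\le2W/\Lambda^2 .$$

Lemma 4 gives $\|KX_1\|_F^2\le CW/\Lambda^2$, except on an event of probability at most $n^{-4}$. On that event we still have $\|KX_1\|_F^2\le e^{\mathrm T}\omega\le n^2$. Hence

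$$\mathrm E\|KX_1\|_F^2+\mathrm E\|X_2\|_F^2=O(\ell\ln n/\Lambda^2). \tag{7.6}$$

The same construction for $Y'$ gives $X'=X_1'+X_2'$, with the same estimates.

By (6.1), (6.2) and Lemma 8(a),

$$(\mathrm E_{k_0}y)^{\mathrm T}\mathrm E_{k_0}y'\le2g_{k_0}\le2\beta^2 .$$

So (7.1) gives $\pi^{\mathrm T}\pi'\le\lambda^2$, and the last term of (5.7) is at most $4\lambda^{111}\le\ell/\Lambda$. Also $e^{\mathrm T}(\pi+\pi')=O(\ell\ln n)$. Apply (5.7) to

$$\Sigma=\mathrm E_{k_0}X_1X_1^{\mathrm T},\qquad\Sigma'=\mathrm E_{k_0}X_1'X_1'^{\mathrm T},$$

and take expectations. Using (7.6), together with $\|H\|,\|H^{-1}\|\le\Lambda$ for the terms $X_2$ and $X_2'$, we obtain

$$\mathrm E\|H^{-1/2}X\|_F^2+\mathrm E\|H^{1/2}X'\|_F^2=O(\ell\ln n/\Lambda).$$

The lemma follows from (7.5), its dual counterpart and the Cauchy-Schwarz inequality. ∎

PROOF OF LEMMA 7. Let $\mathcal B$ be the event that $g_k>1$ for every $k$ up to the end of $I_{2m}$. Let $d_i$ be the distance from column $i$ of $H^{-1/2}Y$ to the span of its earlier columns. Define $d_i'$ similarly from $H^{1/2}Y'$.

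Fix $i$ with $1\le i\le m$, and let $\nu$ be one more than the last index of $I_{2i-2}$. At time $\nu$ we know $\bar P\bar p_{i-1}$, $\bar Q\bar q_{i-1}$ and the first $i-1$ columns of $Y$ and $Y'$. Let $S$ project onto the orthogonal complement of the first $i-1$ columns of $H^{-1/2}Y$, and define $S'$ likewise from $H^{1/2}Y'$. Then

$$\zeta_j:=\big(SH^{-1/2}(p_{\nu+j}-\bar P\bar p_{i-1}),\ S'H^{1/2}(q_{\nu+j}-\bar Q\bar q_{i-1})\big),\qquad 0\le j\le M,$$

is a bounded martingale. In Lemma 8(b), take $a$ and $a'$ to be the minimizing combinations of the earlier columns of $Y$ and $Y'$. This shows that $\|\zeta_j-\zeta_{j-1}\|^2\ge2g_{\nu+j}$. On $\mathcal B$ these squares sum to at least $2M$.

The block $I_{2i-1}$ lies between the two even blocks, so every index in $I_{2i}$ is at least $\nu+M$. By optional sampling, $p_{\nu+M}=\mathrm E_{\nu+M}\bar p_i$ and $q_{\nu+M}=\mathrm E_{\nu+M}\bar q_i$. Now $\bar p_i-\bar P\bar p_{i-1}$ is column $i$ of $Y$ plus $\bar Q\bar p_i$, and similarly for the dual. Jensen's inequality and (7.4) give

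$$\mathrm E\|\zeta_M\|\le\mathrm E(d_i+d_i')+2\beta\sqrt{\Lambda/M}.$$

Apply (2.4) with $t=\sqrt{2M}$ and average over $i$. By (2.3), Lemma 10 and (5.1),

$$\Pr(\mathcal B)=O\Big(\frac{\ell\ln n}{m\sqrt{M\Lambda}}+\frac{\beta\sqrt\Lambda}{M}\Big)=O\Big(\frac{\beta\ln n}{\lambda}\Big)=O(\ln^{-2}n). \tag{7.7}$$

By Lemma 9 the last index of $I_{2m}$ has expectation $O(\ell\ln n/\beta)=O(\lambda^{117}\ln^4n)$. It therefore exceeds $\lambda^{117}\ln^6n$ with probability $O(\ln^{-2}n)$. Each step makes at most three calls, and Lemma 4 used $O(\lambda^{49})$ more. So the procedure reaches $g_k\le1$ within the stated budget with the stated probability. This proves Lemma 7, and with it Theorem 1. ∎

**8. Discussion.** The analysis shows where a square root comes from in this setting. Lemma 8(a) and the proof of Lemma 9, with $\beta=1$, give $g_k\le1$ after an expected $O(\ell\ln n)$ steps, using no samples and no special metric. Over about $\sqrt n/\ell$ stages this is the classical bound, up to logarithms. Our gain comes from (7.7). Its first term asks that $\Lambda$ be large compared with $M\beta^2$, and its second that $\Lambda$ be small compared with $M^2/\beta^2$. Both can hold because averaging $M$ orthogonal residuals divides their norm by $\sqrt M$.

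The value of $\ell$ is also a compromise. It must be small enough that a batch costs less than $\sqrt n$ calls. It must also be large enough that the last term of (5.7), which accounts for the rescaled coordinates, is negligible. We have not optimized these choices, and the constants are far too large for the bound to have practical significance.

Two restrictions of the model are used in an essential way. First, the procedure of Lemma 6 comes from the minimax theorem and works with exact conditional distributions. We do not know how to implement it in polynomial time. Second, the matrix $H$ of Lemma 5 is generally not diagonal, although its condition number is at most $\Lambda^2=O(n^{1/25})$. It remains open here whether the diagonal scalings of the usual interior methods suffice to go below $\sqrt n$.

Finally, we have proved no lower bound. Theorem 1 shows that the best exponent for randomized algorithms in this model is less than $1/2$, and it would be interesting to determine its value.
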